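# The Approximation Threshold for Null-Evidence Log Tail Probabilities in Monotone Max-k-Connected Bayes Networks is k

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayes network is max-$k$-connected if no node can be reached from another along more than $k$ directed paths, and monotone if raising the values of a node's parents can only shift its distribution upwards. For networks with both properties and no evidence, we show that the logarithm of a tail probability $\Pr(s\ge x)\le 1/2$ can be approximated within a factor $(1+\epsilon)k$ in randomized polynomial time, for all fixed $k$ and $\epsilon>0$. For each $k\ge2$, achieving any fixed factor below $k$ is NP-hard.

*Key words:* Bayes network, Complexity, Max-k-connected, Monotonicity, Rare events

## 1 Introduction

A Bayes network [17] describes a joint distribution through local dependencies. It consists of a directed acyclic graph on a set $V$ of random variables, each with a finite domain $\mathrm{Dom}(X)$, and a conditional probability table (CPT) for each variable. The distribution it defines is

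$$\Pr(V)=\prod_{X\in V}\Pr(X\mid \mathrm{Parents}(X)).$$

We assume that the CPTs are listed explicitly with rational entries, and write $N$ for the length of this description.

*Null-evidence belief updating* asks for the marginal distribution of a node when nothing has been observed. It is NP-hard in general, even to approximate with bounded relative error [3,4]. Sampling estimates any probability that is not too small, so the difficulty in approximation lies with rare events.

Call a network *max-$k$-connected* if at most $k$ directed paths lead from any node to any other. Shimony and Domshlak [19] showed that the null-evidence problem is tractable for $k=1$ and hard to approximate for $k\ge3$. Karpas, Shimony and Beimel [15] proved that already for $k=2$ it is NP-hard to tell whether a marginal is zero. Thus not even its logarithm can be approximated, and in this respect all values $k\ge 2$ look alike.

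The reduction in [15] uses CPTs that test for *exactly* one incoming and one outgoing edge. Many networks contain no such tests. Suppose that every domain is totally ordered, with $F<T$ for binary nodes. The network is *monotone* if $\Pr(X\ge x\mid \mathbf u)$ is nondecreasing in each coordinate of the parent assignment $\mathbf u$, for all $X$ and $x$. This is Wellman's condition of positive influence [20]. It holds for noisy-or and noisy-max networks, and for fault trees with "and", "or" and voting gates. In a monotone network it is easy to test whether $p=\Pr(s\ge x)$ is zero: give each node in turn its largest possible value. We ask how well the order of magnitude of $p$ can be determined, and how the answer depends on $k$.

Relative approximation schemes are known for special cases, among them DNF formulas [14], monotone CNF formulas in which each fair coin occurs at most five times [16], and two-terminal reliability in acyclic graphs [7]. Gatterbauer and Suciu [9] bound the probability of a monotone formula by treating occurrences of a variable as independent and adjusting their priors. Their bounds are optimal among oblivious adjustments, but this is not a guarantee on the ratio to the true value. Closest to our question is the case where $s$ is the conjunction of increasing events $A_j$ of known probability, and each independent root affects at most $k$ of them. The inequalities of Harris [12] and Finner [8] (see also [10]) then give

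$$\prod_j\Pr(A_j)\ \le\ p\ \le\ \Big(\prod_j\Pr(A_j)\Big)^{1/k}. \tag{1}$$

Applying (1) level by level in a deep network loses a factor $k$ in the exponent at each level. The obvious alternatives also fail. Take $n$ fair coins, let $Y_i$ be the "and" of two copies of coin $i$, and let $s$ test, through a chain of counters, whether at least $n/3$ of the $Y_i$ are true. This network is monotone and max-2-connected, and $p$ tends to 1. Treating parents as independent, which is exact for $k=1$, gives $2^{-\Omega(n)}$. So does the most probable partial assignment to the coins that forces $s=T$.

In this paper we show that for monotone networks without evidence, the approximation threshold for $\ln(1/p)$, where $p\le1/2$, is exactly $k$. A randomized algorithm achieves the factor $(1+\epsilon)k$ with no restriction on depth, in-degree or domain size, in time polynomial in $N$ and $k$ for fixed $\epsilon$. Every fixed factor below $k$ is NP-hard. We know of no earlier guarantee depending on $k$ alone for this class, even for $k=2$. Whether the factor $k$ itself is attainable for $k\ge2$ remains open.

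## 2 Main Results

**Definition** For $\alpha\ge1$, the *logarithmic $\alpha$-approximation problem* is the following.

**Input:** A monotone max-$k$-connected Bayes network, a node $s$, and a value $x\in\mathrm{Dom}(s)$.

**Output:** A number $q$ with $\min(p,1/2)^{\alpha}\le q\le p$, where $p=\Pr(s\ge x)$.

For $0<p\le1/2$, the requirement is that $\ln(1/p)\le\ln(1/q)\le\alpha\ln(1/p)$. Reversing the order of every domain preserves monotonicity, so lower tails are covered too. In particular, both marginal probabilities of a binary node are covered.

**Theorem 1** *For every $k\ge1$ and $0<\epsilon\le1$, logarithmic $(1+\epsilon)k$-approximation in monotone max-$k$-connected Bayes networks can be solved with probability at least $3/4$ in time $(kN/\epsilon)^{O(1/\epsilon^2)}$. The constant in the exponent is absolute.*

**Theorem 2** *For every fixed $k\ge2$ and $1\le\alpha<k$, logarithmic $\alpha$-approximation in monotone max-$k$-connected Bayes networks is NP-hard. This holds even if the roots are fair coins and every other node is an "and" or an "or" of at most two parents.*

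The algorithm for Theorem 1 unfolds the network into a tree and searches for the best way to cut it into pieces whose probabilities can be estimated. Splitting a rare event into less rare ones is a familiar idea in simulation [11] and in derandomization [13]. Here the pieces share variables, so we need two tools to compare the product of their probabilities with $p$.

The first tool is the *Harris inequality* [12,5]: if $Z_1,\dots,Z_m$ are independent and take values in finite totally ordered sets, then increasing events $A,A'$ satisfy $\Pr(A\cap A')\ge\Pr(A)\Pr(A')$.

The second is a pointwise version of the upper bound in (1). It treats many overlapping events at once, which lets us choose the pieces afterwards. Its starting point is the chain-rule proof of Shearer's lemma, as used for read-$k$ families in [10].

**Lemma 3** *Let $Z_1,\dots,Z_m$ be independent variables with finite domains, and let $S$ be an event of probability $0<p<1$. Let $A_1,\dots,A_M$ be events, where $A_j$ depends only on the $Z_i$ with $i\in I_j$. Let $0<\epsilon\le1$ and $K\ge(13/\epsilon)\ln(13M/\epsilon)$. Then there are an assignment $z\in S$ and numbers $c_1,\dots,c_m\ge0$ such that*

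$$\sum_{i=1}^m c_i\le(1+\epsilon/2)\ln(1/p), \tag{2}$$

$$\Pr(A_j)\ge\exp\Big(-K-\sum_{i\in I_j}c_i\Big)\quad\text{for every } j \text{ with } z\in A_j. \tag{3}$$

**Proof of Lemma 3.** Let $\mu_i$ be the distribution of $Z_i$, and let $\nu$ be the joint distribution conditioned on $S$. Write $\nu(z)=\prod_i\nu_i(z_i\mid z_{<i})$, taking $\nu_i(\cdot\mid z_{<i})=\mu_i$ when the prefix $z_{<i}$ has $\nu$-probability zero. Draw $z$ from $\nu$. We use $\mathbb E$ for expectation over this draw, and $\mathbb E_i$ for expectation given $z_{<i}$. Put

$$\ell_i=\ln\frac{\nu_i(z_i\mid z_{<i})}{\mu_i(z_i)}.$$

Then $\sum_i\ell_i=\ln(1/p)$ and $\mathbb E_i[e^{-\ell_i}]\le1$. The $\ell_i$ may be negative, so we modify them. With $\lambda=\epsilon/12$, define

$$y_i=\min(\ell_i,1),\qquad a_i=\mathbb E_i[y_i]+\lambda\,\mathbb E_i[y_i^2],\qquad c_i=\ell_i-y_i+a_i.$$

Since $y_i\ge1-e^{-\ell_i}$, we have $\mathbb E_i[y_i]\ge0$. Hence $a_i\ge0$ and $c_i\ge0$. We show that (2) and (3) hold together with positive probability.

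For (2), note that every real $\ell$ satisfies

$$\min(\ell,1)^2\le3(\ell-1+e^{-\ell}).$$

For $\ell\le1$ this follows from $e^{-\ell}\ge1-\ell+\ell^2/2-\ell^3/6$. For $\ell\ge1$ the right side is at least $3/e>1$. Therefore $\mathbb E_i[y_i^2]\le3\,\mathbb E_i[\ell_i]$, and

$$\mathbb E\sum_i c_i=\sum_i\mathbb E[\ell_i]+\lambda\sum_i\mathbb E[y_i^2]\le(1+\epsilon/4)\ln(1/p).$$

By Markov's inequality, (2) fails with probability at most $(1+\epsilon/4)/(1+\epsilon/2)\le1-\epsilon/6$.

For (3), let $\gamma=\epsilon/(13M)$ and fix $j$. We may assume $\Pr(A_j)>0$, since otherwise $z$ never lies in $A_j$. We have

$$\mathbb E\Big[\mathbf 1_{A_j}(z)\,e^{-\sum_{i\in I_j}\ell_i}\Big]\le\sum_{z\in A_j}\ \prod_{i\in I_j}\mu_i(z_i)\prod_{i\notin I_j}\nu_i(z_i\mid z_{<i})=\Pr(A_j).$$

The equality holds because the summand defines a distribution in which the coordinates in $I_j$ are independent, with their original distributions. By Markov's inequality, except with probability at most $\gamma$,

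$$z\in A_j\ \Longrightarrow\ \Pr(A_j)\ge\gamma\,e^{-\sum_{i\in I_j}\ell_i}. \tag{4}$$

Next, $e^t\le1+t+t^2$ for $t\le1$, so $\mathbb E_i[e^{\lambda y_i}]\le1+\lambda a_i\le e^{\lambda a_i}$. As $a_i$ is determined by $z_{<i}$, successive conditioning gives $\mathbb E\exp\big(\lambda\sum_{i\in I_j}(y_i-a_i)\big)\le1$. Now $y_i-a_i=\ell_i-c_i$, so except with probability at most $\gamma$,

$$\sum_{i\in I_j}\ell_i\le\sum_{i\in I_j}c_i+\frac1\lambda\ln\frac1\gamma. \tag{5}$$

Together, (4) and (5) imply (3) for this $j$, because $(1+1/\lambda)\ln(1/\gamma)\le K$. The probability of any failure is at most $1-\epsilon/6+2M\gamma=1-\epsilon/6+2\epsilon/13<1$. $\square$

**Proof of Theorem 1.** Set

$$n=2kN,\qquad K=\Big\lceil\frac{13}{\epsilon}\ln\frac{13n^4}{\epsilon}\Big\rceil,\qquad L=\Big\lceil\frac{12(K+1)}{\epsilon}\Big\rceil,\qquad\theta=3^{-(K+L)}.$$

Discard all nodes other than $s$ and its ancestors. The algorithm has four steps.

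**(1) Separate the randomness.** For a node $X$ without parents, let $Z_X=X$. For any other node, take an independent $U_X$ uniform on $(0,1]$. Given the parent assignment $\mathbf u$, generate $X$ as

$$\max\{x' : \Pr(X<x'\mid\mathbf u)<U_X\}.$$

This reproduces the CPT. The result is nondecreasing in $U_X$ and, by monotonicity, in $\mathbf u$. The numbers $\Pr(X<x'\mid\mathbf u)$, over all $x'$ and $\mathbf u$, cut $(0,1]$ into at most $N$ intervals that are open on the left. The result depends on $U_X$ only through the index $Z_X$ of its interval, counted from left to right. Thus $X=g_X(\mathbf u,Z_X)$ for a nondecreasing function $g_X$, and the variables $Z_X$ are independent. We also number them $Z_1,\dots,Z_m$.

**(2) Unfold into a tree.** The tree for a node $X$ without parents is a leaf labelled $Z_X$. For any other $X$, take fresh copies of the trees for its parents and collect their outputs into the tuple $\mathbf u$ by two-input pairing gates. Then add a gate that applies $g_X$ to this tuple and to a leaf labelled $Z_X$. Let $\mathcal T$ be the tree for $s$, with root $r$.

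Each vertex $t$ has a set $D_t$ of values. Tuples are ordered coordinatewise, so every gate is order-preserving. Write $F_t(z)$ for the value of $t$ under an assignment $z$ to $Z_1,\dots,Z_m$, where leaves with the same label receive the same value. The event $S=\{z:F_r(z)\ge x\}$ has probability $p$.

The leaves labelled $Z_X$ correspond to the directed paths from $X$ to $s$, so each variable labels at most $k$ leaves. Hence $\mathcal T$ has at most $n$ vertices. Also, $|D_t|\le n$ for all $t$.

**(3) Estimate the block events.** For a vertex $t$ and $b\in D_t$, let

$$A(t,b)=\{z:F_t(z)\ge b\}.$$

For $u$ strictly below $t$ and $a\in D_u$, let $A(t,b;u,a)$ be the event that $t$ has value at least $b$ when the subtree at $u$ is replaced by the constant $a$. We call both kinds *block events*. The *leaves* of $A(t,b)$ are the leaves of the subtree at $t$. The leaves of $A(t,b;u,a)$ are those among them that lie outside the subtree at $u$. There are at most $n^4$ block events. Each is increasing and depends only on the labels of its leaves.

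Draw $\lceil8\ln(16n^4)/(\epsilon\theta)^2\rceil$ independent samples of $(Z_1,\dots,Z_m)$. For each block event $A$, let $\hat P(A)$ be its observed frequency minus $\epsilon\theta/4$, or 0 if that is negative. When $t$ is a leaf, use the exact probability for $\hat P(A(t,b))$ instead.

**(4) Combine the estimates.** Working up from the leaves, let $Q(t,b)$ be the largest of the following numbers:

- (a) $\hat P(A(t,b))$;
- (b) $\hat P(A(t,b;u,a))\cdot Q(u,a)$, for $u$ strictly below $t$ and $a\in D_u$;
- (c) $Q(t_1,b_1)\cdot Q(t_2,b_2)$, where $t_1,t_2$ are the inputs of $t$ and the gate at $t$ maps $(b_1,b_2)$ to a value at least $b$.

Output $q=\max_{b\ge x}Q(r,b)$.

Each $Q(t,b)$ is a product of at most $n$ estimates, and $1/\theta=(n/\epsilon)^{O(1/\epsilon^2)}$, so the running time is as stated. By Hoeffding's inequality, with probability at least $7/8$ every observed frequency is within $\epsilon\theta/4$ of its mean. In that case all block events satisfy

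$$\hat P(A)\le\Pr(A),\qquad\text{and}\qquad\hat P(A)\ge(1-\epsilon/2)\Pr(A)\ \text{ if }\Pr(A)\ge\theta. \tag{6}$$

The samples can be generated from fair bits by rejection. Aborting at eight times a bound on the expected time adds at most $1/8$ to the failure probability. Assuming (6), two claims remain:

1. $q\le p$.
2. $q\ge\min(p,1/2)^{(1+\epsilon)k}$.

For the first claim, we show by induction that $Q(t,b)\le\Pr(A(t,b))$. Rule (a) is covered by (6). For rules (b) and (c), monotonicity of the gates gives

$$A(t,b;u,a)\cap A(u,a)\subseteq A(t,b),\qquad A(t_1,b_1)\cap A(t_2,b_2)\subseteq A(t,b).$$

By the Harris inequality, the probability of each intersection is at least the product of the two probabilities. This completes the induction, and $q\le p$ follows.

The second claim is trivial if $p=0$. If $p\ge\theta$, rule (a) at the root gives

$$q\ge(1-\epsilon/2)p\ge2^{-\epsilon}p\ge\min(p,1/2)^{1+\epsilon},$$

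which suffices. So suppose $0<p<\theta$. Apply Lemma 3 to $S$ and all block events, taking the index set of an event to be the labels of its leaves. This yields $z\in S$ and numbers $c_i\ge0$, which are used only in the analysis.

Give each leaf labelled $Z_i$ the weight $c_i$. Let $w(t)$ be the total weight of the leaves in the subtree at $t$, and let $b_t=F_t(z)$. The events $A(t,b_t)$ and $A(t,b_t;u,b_u)$ contain $z$, and their leaves have total weight $w(t)$ and $w(t)-w(u)$ respectively.

Let $A$ be one of these events, with total weight $\omega$. Since weights are nonnegative, (3) gives $\Pr(A)\ge e^{-K-\omega}$. If $\omega\le L$, this is at least $\theta$, and (6) applies. Consequently,

$$\hat P(A)\ge e^{-\omega-(K+1)}\quad\text{if }\omega\le L,\text{ or if }A=A(t,b_t)\text{ for a leaf }t. \tag{7}$$

Define $\beta(t)=\max\{1,\ 4w(t)/L-1\}$, which will bound the number of pieces needed for the subtree at $t$. We prove by induction that

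$$Q(t,b_t)\ge\exp\big(-w(t)-(K+1)\beta(t)\big). \tag{8}$$

If $t$ is a leaf or $w(t)\le L$, this follows from rule (a) and (7). Otherwise $\beta(t)=4w(t)/L-1>3$. Walk down from $t$, moving to an input as long as there is one whose subtree has weight at least $w(t)-L$. Let $u$ be the vertex where the walk stops. Then $w(t)-w(u)\le L$, and

$$Q(t,b_t)\ge e^{-(w(t)-w(u))-(K+1)}\,Q(u,b_u).$$

This is trivial if $u=t$, and follows from rule (b) and (7) otherwise. If $u$ is a leaf, applying (7) to $u$ proves (8), since $2\le\beta(t)$.

If $u$ has inputs $u_1,u_2$, then $w(u_1),w(u_2)<w(t)-L$ and $w(u_1)+w(u_2)=w(u)\le w(t)$. By rule (c) at $u$ and the induction hypothesis, it is enough to check that

$$1+\beta(u_1)+\beta(u_2)\le\beta(t).$$

There are three cases.

- If both $\beta(u_i)$ equal 1, the left side is 3.
- If exactly one exceeds 1, the left side is at most $1+4(w(t)-L)/L=4w(t)/L-3$.
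- If both exceed 1, the left side is $4w(u)/L-1$.

Each of these is at most $\beta(t)$, which proves (8).

Finally, put $w^*=k(1+\epsilon/2)\ln(1/p)$. Each variable labels at most $k$ leaves, so (2) gives $w(r)\le w^*$. Since $p<\theta$, we also have $w^*\ge L$. Hence $\beta(r)\le4w^*/L$, and $(K+1)\beta(r)\le\epsilon w^*/3$. As $b_r\ge x$, inequality (8) yields

$$\ln(1/q)\le(1+\epsilon/3)(1+\epsilon/2)\,k\ln(1/p)\le(1+\epsilon)k\ln(1/p).\qquad\square$$

For Theorem 2 we reduce from *label cover*. An instance is a bipartite graph $(U,W,E)$ without isolated vertices, in which all vertices of $W$ have the same degree $d$, together with a surjection $\pi_e:\Sigma\to\Sigma'$ for every edge $e$. Labellings $f:U\to\Sigma$ and $g:W\to\Sigma'$ *satisfy* the edge $e=(u,v)$ if $\pi_e(f(u))=g(v)$. We use the following consequence of the PCP theorem [2] and parallel repetition [18].

> For every $\delta>0$ there are constants $d,|\Sigma|,|\Sigma'|$ for which it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which at most a $\delta$ fraction can be satisfied.

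Regularity and surjectivity come from repeating the clause-variable game for 3SAT-5, as in [6]. The $k$-fold consistency test below follows the idea of Feige's $k$-prover system [6]. The hardness of satisfying an unrestricted monotone formula with few true variables was studied in [1]. Here we need a gap approaching $k$ while each variable occurs only $k$ times.

**Proof of Theorem 2.** We may assume that $\alpha$ is rational. Take a label cover instance with $\delta=(k-\alpha)/(3k^2)$, and let $\rho=\lceil3|\Sigma|^k/(k-\alpha)\rceil$. A *star* is a sequence $\sigma=(e_1,\dots,e_k)$ of edges, not necessarily distinct, with a common endpoint in $W$. Write $u_j(\sigma)$ for the endpoint of $e_j$ in $U$. There are $h=|W|d^k$ stars. The network is built in three steps.

(1) For each star $\sigma$ and each $\mathbf a\in\Sigma^k$ with $\pi_{e_1}(a_1)=\dots=\pi_{e_k}(a_k)$, introduce a node $Y_{\sigma,\mathbf a}$ that is the "and" of $\rho$ fresh fair coins. These nodes are independent, and each is true with probability $2^{-\rho}$.

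(2) Add a node for each gate of the formula

$$\bigwedge_{j=1}^k\ \bigwedge_{u\in U}\ \bigvee_{b\in\Sigma}\ \bigwedge_{\sigma:\,u_j(\sigma)=u}\ \bigvee_{\mathbf a:\,a_j=b}Y_{\sigma,\mathbf a},$$

and call its output $s$. The innermost disjunction ranges over the tuples introduced for $\sigma$, and is nonempty by surjectivity.

(3) Replace each gate with more than two inputs by a tree of two-input gates.

The network is monotone and has polynomial size. With $p=\Pr(s=T)$, we verify three claims:

1. The network is max-$k$-connected.
2. If all edges can be satisfied, then $p\ge2^{-\rho h}$.
3. If at most a $\delta$ fraction can be satisfied, then $p<2^{-\alpha\rho h}$.

For the first claim, $Y_{\sigma,\mathbf a}$ occurs in the formula exactly once for each $j$, namely under $u=u_j(\sigma)$ and $b=a_j$. The gates of the formula form a tree, and so do the ancestors of each $Y_{\sigma,\mathbf a}$. A path with given endpoints is therefore determined by the occurrence through which it enters the formula, if it does so. There are at most $k$ choices.

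For the second claim, let $f,g$ satisfy all edges. For each star $\sigma$, the tuple given by $a_j=f(u_j(\sigma))$ has a node $Y_{\sigma,\mathbf a}$. If these $h$ nodes are true, then $s$ is true, by taking $b=f(u)$ throughout. This happens with probability $2^{-\rho h}$.

For the third claim, consider any assignment to the $Y$ nodes that makes $s$ true. For each $j$ and $u$, choose a label $b=f_j(u)$ whose disjunct is true. For a star $\sigma=(e_1,\dots,e_k)$, put

$$\phi_j(\sigma)=\pi_{e_j}\big(f_j(u_j(\sigma))\big).$$

For each $j$, some true node $Y_{\sigma,\mathbf a}$ has $a_j=f_j(u_j(\sigma))$, so the common projection of its tuple is $\phi_j(\sigma)$. Different projections require different nodes. The number of true nodes belonging to $\sigma$ is thus at least

$$k-\big|\{(i,j): i<j,\ \phi_i(\sigma)=\phi_j(\sigma)\}\big|.$$

Fix $i<j$. Label each $v\in W$ by $g(v)=\pi_e(f_j(u))$, where $e=(u,v)$ is a uniformly random edge at $v$. The expected fraction of edges satisfied by $f_i,g$ equals the fraction of stars with $\phi_i(\sigma)=\phi_j(\sigma)$. That fraction is therefore at most $\delta$. Summing over stars, at least $(k-k^2\delta)h$ of the $Y$ nodes are true.

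There are at most $2^{|\Sigma|^kh}$ assignments to the $Y$ nodes, so

$$p\le2^{|\Sigma|^kh}\cdot2^{-\rho(k-k^2\delta)h}\le2^{-\rho h\,(\alpha+(k-\alpha)/3)}<2^{-\alpha\rho h}.$$

A valid output $q$ is at least $2^{-\alpha\rho h}$ when all edges can be satisfied, and is smaller in the other case. It therefore decides the label cover instance. $\square$

Together, the theorems show that unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the infimum of the factors achievable in randomized polynomial time is exactly $k$.

The proof of Theorem 1 counts only paths that end at $s$. By adding threshold tests and a tree of "and" nodes, it also approximates the logarithm of the probability of evidence of the form $X_1\ge x_1,\dots,X_j\ge x_j$ in a monotone network. In that case $k$ is the largest total number of paths from one node to the evidence nodes, including paths of length zero.

Neither monotonicity nor the restriction to tails can be dropped from Theorem 1 unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For monotonicity this follows from [15]. For tails, take a CNF formula and introduce one fair coin for each occurrence of a literal. Let $C$ say that every clause has a true coin. Let $C'$ say that some variable has true coins at both a positive and a negative occurrence. Each is computed by a monotone formula that reads every coin at most once. Set $s=2$ if $C'$ holds, $s=1$ if $C$ holds and $C'$ does not, and $s=0$ otherwise. The network is monotone and max-2-connected, and $\Pr(s=1)>0$ exactly when the CNF formula is satisfiable.
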